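# The Dense Core of Linear-Quadratic Feedback with Generic Diagonal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some transportation linear-quadratic problems have a dense optimal gain that is a quotient of two sparse matrices. We determine how much hidden sparsity of this kind a discrete-time problem has when its diagonal cost weights are generic. The plant has $n$ states and $m$ inputs. After discounting, it is stabilizable and left invertible, with no zeros on the unit circle. Let $\delta$ be the number of optimal closed-loop poles that vary with the weights, and let $\mu$ be the number of independent input directions that excite them.

For every connected aperiodic plant and all but finitely many discount factors, the optimal feedback consists of a part that is rational in the weights and a dense $\mu\times\delta$ core. Over all state–input coordinates that are rational in the weights, the least number of nonzeros is exactly $n+\mu\delta$ for a right-inverse factorization and $m+\mu\delta$ for a left-inverse factorization. The Riccati solution has algebraic degree exactly $2^\delta$.

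Without the restrictions on connectivity, period and discount, the Riccati solution is rational in the weights if and only if the plant has an all-pass version of the height function of Hansson and Löfberg. In their model, on any directed tree, generic penalties on $\ell$ links force more than $\ell^2$ nonzeros in either factorization. For $\ell\ge5$ they also exclude a formula by radicals.

## I. Introduction

This paper asks when the solution of an unconstrained linear-quadratic (LQ) problem has an exact sparse factorization. The optimal gain of a large network is usually dense, but it may still equal a sparse matrix times the inverse of another one. The centralized optimum is then available at the price of one sparse solve and one sparse product.

The closest work concerns transportation networks. Heyden, Pates and Rantzer [1] solve a production and transportation problem on a path by two sweeps and one scalar Riccati equation. Adlercreutz and Pates [2] obtain sparse left-inverse (LI) factorizations on trees. Hansson and Löfberg [3] obtain sparse right-inverse (RI) factorizations in coordinates adapted to the tree, and they solve the discrete-time algebraic Riccati equation (DARE) explicitly in terms of a height function. These constructions leave the link flows unpenalized. In [3], an example shows that a penalty can destroy zeros, and sufficient conditions are given for some zeros to survive.

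These results do not identify the plants that admit such formulas. Nor do they decide whether sparsity that is lost in one coordinate system can be recovered in another. Other work on the structure of optimal gains addresses different questions: spatial decay [4] and low numerical rank [5] are approximate properties, and the exact decentralization in [6] needs specially tuned weights.

We treat the weights as variables and study the Galois group of the DARE. The stable deflating subspace [7] selects one eigenvalue from each reciprocal pair. That this leaves at most $2^n$ choices is classical, and it underlies the parametric spectral factorization of Anai, Hara, Kanno and Yokoyama [8]. It is also known that singular problems have parts that can be split off without solving a Riccati equation [9], [10]. We show that, for a given connected aperiodic plant and all but finitely many discount factors, the Galois group interchanges each weight-dependent pair separately. This forces the remaining part into general position. The deduction is in the spirit of Harris's uniform position principle [11].

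The contributions are the following. All use the standard Assumption 1 below.

- Under an explicit polynomial test, we give a formula for every rank that can be formed from the optimal gain and matrices rational in the weights (Theorem 1). It yields the exact minimal sizes of RI and LI factorizations for generic weights (Theorem 2).
- We prove that every connected aperiodic plant with free diagonal weights passes the test for all but finitely many discount factors (Theorem 3). The plant need not be generic, and the cost may be singular.
- We characterize the plants whose Riccati solution is rational in all the diagonal weights (Theorem 4). For such a formula to exist at infinitely many discount factors, an integer height function is necessary.
- For the model of [3], on every directed tree and for every discount factor in $(0,1)$, we determine the core created by generic link penalties (Theorem 5).

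The lower bounds concern exact RI and LI factorizations. They make no claim about approximations or about algorithms that use additional internal variables.

*Notation.* A matrix is *rational* if its entries belong to the field $\mathbb R(q)$ of rational functions of the weights $q$. Constant matrices are included. A subspace is rational if it has a rational basis. A statement holds for *generic weights* if it holds for all positive $q$ outside the zero set of some nonzero polynomial. A polynomial is *multi-affine* if it has degree at most one in each weight. For an index set $J$, we put $q^J=\prod_{i\in J}q_i$, and $X_J$ consists of the rows of $X$ indexed by $J$. We write $\mathcal X^\perp=\{\xi:\xi^\top x=0\text{ for all }x\in\mathcal X\}$, and $\operatorname{nnz}$ counts nonzero entries.

## II. Weighted linear-quadratic problem

This section fixes the control problem and the two kinds of implementation.

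Consider a real plant with $n$ states, $m\ge1$ inputs and $p$ penalized outputs. For a discount factor $0<\beta\le1$ and $Q=\operatorname{diag}(q_1,\dots,q_p)\succ0$, the problem is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{k\ge0}\beta^k\tilde y_k^\top Q\tilde y_k\\
\text{subject to}\quad&\tilde x_{k+1}=\tilde A\tilde x_k+\tilde B\tilde u_k,\qquad \tilde y_k=C\tilde x_k+D\tilde u_k .
\end{aligned}
$$

A penalized input is listed among the outputs. Some weights may be frozen at given positive values. The others are *free*, and $q$ denotes the vector of free weights.

Put $r=\sqrt\beta$ and multiply all signals by $r^k$. This gives an undiscounted problem with $A=r\tilde A$ and $B=r\tilde B$, which is minimized over square-summable trajectories. The transfer matrices before and after scaling are

$$
\tilde G(z)=C(zI-\tilde A)^{-1}\tilde B+D,\qquad G(z)=\tilde G(z/r).
$$

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $\begin{bmatrix}A-zI&B\\C&D\end{bmatrix}$ has full column rank for $|z|=1$.

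**Definition 1** ([2], [3]). An RI implementation of $u=-Kx$ is a pair $(Y,U)$ with $K=-UY^{-1}$. An LI implementation is a pair $(K_1,K_2)$ with $K=-K_1^{-1}K_2$. The *size* of an implementation is the total number of nonzeros in its two matrices.

Both notions describe the subspace

$$
\mathcal G=\{(x,u):u=-Kx\}.
$$

The columns of $\begin{bmatrix}Y\\U\end{bmatrix}$ form a basis of $\mathcal G$, and $\begin{bmatrix}K_2&-K_1\end{bmatrix}$ has null space $\mathcal G$. A change of state coordinates, a change of input coordinates and a preliminary feedback each replace $\mathcal G$ by $T\mathcal G$ for a nonsingular matrix $T$.

All proofs are in the Appendix.

## III. DARE and moving poles

We separate the closed-loop poles that depend on the weights from those that do not.

Under Assumption 1, the DARE

$$
\begin{gathered}
P=A^\top PA+C^\top QC-K^\top HK,\\
H=D^\top QD+B^\top PB,\qquad K=H^{-1}(B^\top PA+D^\top QC)
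\end{gathered}\tag{1}
$$

has a unique symmetric solution for which $H\succ0$ and $A_K=A-BK$ has spectral radius below one. The feedback $u=-Kx$ is optimal [12].

The linearization of (1) at this solution is the invertible map $X\mapsto X-A_K^\top XA_K$. Hence the entries of $P$ and $K$ are analytic algebraic functions on the positive orthant. We regard them, and the closed-loop poles, as elements of an algebraic closure of $\mathbb C(q)$. Ranks over this field agree with ranks at generic weights.

For each set $J$ of $m$ outputs, define the polynomial

$$
g_J(z)=\det\begin{bmatrix}zI-A&-B\\C_J&D_J\end{bmatrix}=\det(zI-A)\det G_J(z).
$$

The product $g_J(z)g_J(1/z)$ is a polynomial in $w=z+1/z$. Write

$$
\sum_Jq^Jg_J(z)g_J(1/z)=c(w)f(w,q),\qquad \delta=\deg_wf,\tag{2}
$$

where $c\in\mathbb R[w]$ is the monic greatest common divisor of the coefficients of the monomials in $q$. Thus $f$ is multi-affine, and none of its roots in $w$ is a constant.

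**Lemma 1.** Under Assumption 1, the closed-loop characteristic polynomial is

$$
\chi(z)=\det(zI-A_K)=\chi_0(z)\prod_{j=1}^{\delta}(z-z_j),
$$

where $\chi_0\in\mathbb R[z]$ does not depend on $q$, and the numbers $w_j=z_j+1/z_j$ are the roots of $f$.

We call $z_1,\dots,z_\delta$ the *moving poles*. Let $\mathcal X_0=\ker\chi_0(A_K)$ be the invariant subspace of the other poles, and put

$$
\mu=\dim(\mathcal X_0+\operatorname{range}B)-\dim\mathcal X_0.\tag{3}
$$

This is the number of independent input directions that excite the moving poles. Define

$$
\mathcal G_0=\{(x,-Kx):x\in\mathcal X_0\},\qquad
\mathcal G_1=\{(x,u):H(u+Kx)\in B^\top\mathcal X_0^\perp\}.
$$

**Lemma 2.** Under Assumption 1, the subspaces $\mathcal G_0$ and $\mathcal G_1$ are rational, and

$$
\mathcal G_0\subseteq\mathcal G\subseteq\mathcal G_1,\qquad \dim\mathcal G_0=n-\delta,\qquad\dim\mathcal G_1=n+\mu .
$$

If $\delta=0$, then $P$ is rational. If $\delta\ge1$, then $\mu\ge1$.

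Thus $n-\delta$ independent optimal state–input pairs, and $m-\mu$ independent equations of the feedback law, are rational in the weights. The next section gives conditions under which there is no further rational structure.

## IV. The dense core

### A. A rank formula

Let $a(q)$ and $\operatorname{disc}(q)$ be the leading coefficient and the discriminant of $f$ as a polynomial in $w$. The following condition can be tested without solving (1).

**Assumption 2.** The polynomial $f$ has degree $\delta\ge1$ and is irreducible in $\mathbb C(q)[w]$. Moreover, $f(2,q)$ does not divide $a(q)\operatorname{disc}(q)f(-2,q)$.

**Theorem 1.** Under Assumptions 1 and 2, the entries of $P$ generate an extension of $\mathbb C(q)$ of degree exactly $2^\delta$, and the entries of $K$ generate the same extension. For every rational matrix $\Lambda$ with $n+m$ columns and for generic weights,

$$
\dim\Lambda\mathcal G=\min\{\dim\Lambda\mathcal G_0+\delta,\ \dim\Lambda\mathcal G_1\}.\tag{4}
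$$

By Lemma 2, both terms in the minimum are upper bounds. Equation (4) says that there are no other rank deficiencies. In particular, every zero entry or vanishing minor of the gain that persists as the weights vary is explained by $\mathcal G_0$ or $\mathcal G_1$.

### B. Minimal implementations

**Theorem 2.** Let Assumptions 1 and 2 hold.

1. Let $T$ be any nonsingular rational matrix of order $n+m$. For generic weights, every basis matrix of $T\mathcal G$ has at least $n+\mu\delta$ nonzeros, and every $m$-row matrix with null space $T\mathcal G$ has at least $m+\mu\delta$ nonzeros.
2. There is a rational $T$ such that, for generic weights,

$$
T\mathcal G=\{(\eta_1,\eta_2,\Sigma\eta_2,0):\eta_1\in\mathbb R^{n-\delta},\ \eta_2\in\mathbb R^\delta\},\tag{5}
$$

where $\Sigma$ is a $\mu\times\delta$ matrix with no vanishing minor. In these coordinates there are an RI implementation of size $n+\mu\delta$ and an LI implementation of size $m+\mu\delta$.

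We call $\Sigma$ the *dense core*. In part 1, the factors may depend on the weights in an arbitrary way, and no cost is charged for $T$. The exceptional weights depend on $T$. This is unavoidable, since at one fixed weight vector the coordinate change could contain $K$ itself.

### C. Connected aperiodic plants

We now derive Assumption 2 from two structural properties. Under Assumption 1, $\tilde G$ has rank $m$ over $\mathbb R(z)$. Let $\mathcal B$ be the collection of sets $J$ with $\det\tilde G_J\not\equiv0$. Choose real polynomials $\hat g_J$, $J\in\mathcal B$, with no common root and such that

$$
\hat g_J/\hat g_{J'}=\det\tilde G_J/\det\tilde G_{J'} .
$$

We call these quotients the *minor ratios*.

**Definition 2.** The plant is *connected* if its outputs cannot be partitioned into nonempty sets $\Omega,\Omega'$ with $\operatorname{rank}\tilde G_\Omega+\operatorname{rank}\tilde G_{\Omega'}=m$. It is *periodic* if there is an integer $\nu\ge2$ such that every minor ratio is a power of $z$ times a rational function of $z^\nu$. Otherwise it is *aperiodic*.

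**Theorem 3.** Let all weights be free, and let the plant be connected and aperiodic. Then Assumption 2 holds for all but finitely many of the discount factors that satisfy Assumption 1. Outside this finite set, $\delta$ is the largest number of nonzero roots of any $\hat g_J$, counted with multiplicity.

Neither structural condition can be dropped from the resulting count. Two uncoupled integrators with state and input penalties have $n=\mu=\delta=2$ and a diagonal gain. The periodic plant $\tilde x_{k+2}=\tilde x_k+\tilde u_k$, with penalties on $\tilde x_k$ and $\tilde u_k$, has $n=\delta=2$ and $\mu=1$. Its gain has a zero entry because even and odd times decouple. In both cases $(I,-K)$ has size less than $n+\mu\delta$.

For the textbook regulator, the core can be the whole gain.

**Corollary 1.** Let $\tilde y=(\tilde x,\tilde u)$, with all weights free. Suppose that $(\tilde A,\tilde B)$ is controllable, $\tilde A$ is nonsingular with nonzero trace, and $\tilde B$ has full column rank. Suppose also that the nonzero entries of $[\tilde A\ \tilde B]$ define a connected undirected graph on the states and inputs. Then $\delta=n$ and $\mu=m$ for all but finitely many $\beta$. For those $\beta$, in any given rational coordinates and for generic weights, no RI or LI implementation is smaller than $(I,-K)$.

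### D. Plants with an empty core

The opposite extreme is $\delta=0$. A real rational function $\theta$ is *all-pass* if $\theta(z)\theta(1/z)=1$. It need not be stable or causal.

**Definition 3.** The plant has *all-pass heights* if, over $\mathbb R(z)$,

$$
\operatorname{range}G(z)=\operatorname{range}\bigl(\operatorname{diag}(\theta_1(z),\dots,\theta_p(z))\,L\bigr)
$$

for all-pass functions $\theta_i$ and a constant real matrix $L$. It has *integer heights* if one can take $\theta_i=z^{-h_i}$ with $h_i\in\mathbb Z$.

**Theorem 4.** Let all weights be free. Under Assumption 1, the following are equivalent.

1. $P$ is rational in the weights.
2. $K$ is rational in the weights.
3. $\delta=0$.
4. The plant has all-pass heights.

If these conditions hold for infinitely many discount factors satisfying Assumption 1, then the plant has integer heights. Conversely, integer heights make them hold for every discount factor satisfying Assumption 1.

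Theorem 4 requires neither connectivity nor aperiodicity.

## V. Transportation with an input penalty

We apply the results to the model of [3]. Take a directed tree with $N\ge2$ vertices and $m=N-1$ edges, in any orientation. Column $i$ of $S$ is the unit vector of the sender of edge $i$, and column $i$ of $R$ is that of its receiver. For $0<\beta<1$, the problem is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{k\ge0}\beta^k\bigl(\|\tilde s_k\|^2+\beta\,\tilde u_k^\top W\tilde u_k\bigr)\\
\text{subject to}\quad&\tilde s_{k+1}=\tilde s_k+R\tilde d_k-S\tilde u_k,\qquad\tilde d_{k+1}=\tilde u_k .
\end{aligned}\tag{6}
$$

The matrix $W$ is diagonal. Its entries on $\ell$ chosen links are the free weights, and its other entries are zero.

As in [3], put $\tilde x=\tilde s+R\tilde d$. After removing the constant $\|\tilde s_0\|^2$ and a factor $\beta$, problem (6) has the form of Section II with $\tilde A=I$ and $\tilde B=R-S$. The outputs are $\tilde x-S\tilde u$, with weights frozen at one, and the penalized inputs. The optimal feedback is $\tilde u=-K(\tilde s+R\tilde d)$.

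Let $h$ be the height function of [3], that is, the integer function on the vertices that has minimum zero and increases by one along each edge. If $t_i$ is the receiver of edge $i$, then

$$
R-zS=\operatorname{diag}(z^{-h(v)})\,(R-S)\,\operatorname{diag}(z^{h(t_i)}).\tag{7}
$$

For $\ell=0$ we have $\tilde G=(R-zS)/(z-1)$. Hence $h$ gives integer heights in the sense of Definition 3, and the core is empty. Each penalized link adds one row and one column to the core.

**Theorem 5.** For every directed tree, every $0<\beta<1$ and every choice of $\ell\ge1$ penalized links, Assumptions 1 and 2 hold and $\delta=\mu=\ell$. Moreover:

1. For generic penalties, every RI implementation of the feedback $(\tilde s,\tilde d)\mapsto\tilde u$ has size at least $N+m+\ell^2$. Every LI implementation has size at least $m+\ell^2$.
2. Let $\ell=m$, and let $\zeta$ be a nonzero rational vector that is not parallel to $b=(\beta^{-h(v)})_v$. For generic penalties, $K\zeta$ has no zero entry.
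3. For $\ell\ge5$, the gain cannot be expressed by radicals in the penalties.

The input factor in [3] is a multiple of $[KZ\ \ 0]$, where $Z=[R-S\ \ \mathbf 1]$. No column of $Z$ is parallel to $b$. Hence generic penalties on all links leave no zero in $KZ$. The RI implementation of [3] then has size $N+5m+m^2$, and by part 1 no other RI implementation saves more than $4m$ entries.

As an example, take the path $4\to3\to2\to1$ with $\beta=1/2$ and a penalty $\eta$ on the edge $4\to3$ only. Formula (11) in the Appendix gives one moving pole, with

$$
z_1+1/z_1=\frac1{\sqrt2}\Bigl(3+\frac{15}{7\eta}\Bigr).
$$

It is observed in [3] that two rows and two incidence columns of the input factor do not change with $\eta$. The two rows are the equations of $\mathcal G_1$. The two incidence columns of $Z$, together with $b$, span $\mathcal X_0$. Theorem 1 shows that these account for all rational structure in the example.

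## VI. Conclusions

For connected aperiodic plants, generic diagonal weights and all but finitely many discount factors, two integers determine how sparse an exact RI or LI implementation can be in rational coordinates. They are the number of moving poles and the number of input directions that excite them. The resulting core is empty precisely when the plant has all-pass heights. On transportation trees, its order equals the number of penalized links.

Exact counts for periodic or disconnected plants are not given here. It would also be useful to describe the exceptional weights, since those are the weights at which a designer can obtain additional sparsity.

## Appendix: Proofs

### Proof of Lemma 1

Equation (1) is equivalent to

$$
[C\ D]^\top Q[C\ D]+[A\ B]^\top P[A\ B]-[I\ 0]^\top P[I\ 0]=[K\ I]^\top H[K\ I].
$$

Let $\Xi(z)=\begin{bmatrix}(zI-A)^{-1}B\\I\end{bmatrix}$. Multiply by $\Xi(1/z)^\top$ on the left and by $\Xi(z)$ on the right. The terms containing $P$ cancel, because $[A\ B]\Xi(z)=z[I\ 0]\Xi(z)$. Also $\det([K\ I]\Xi(z))=\chi(z)/\det(zI-A)$. Taking determinants and using the Cauchy–Binet formula gives

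$$
c(w)f(w,q)=\det H\cdot\chi(z)\chi(1/z).\tag{8}
$$

A nonzero root $\zeta$ of $\chi$ contributes the factor $-\zeta(w-\zeta-1/\zeta)$ to the right side, and a zero root contributes $1$. The number $\zeta+1/\zeta$ is constant exactly when $\zeta$ is. Hence the nonconstant roots of $\chi$ correspond, with multiplicity, to the roots of $f$. The remaining factor $\chi_0$ is the monic greatest common divisor of the real polynomials obtained from $\chi$ as $q$ ranges over the positive orthant, so it is real. ∎

### Proof of Lemma 2

With $y=Cx+Du$, the equations

$$
zx=Ax+Bu,\qquad zB^\top\lambda=-D^\top Qy,\qquad zA^\top\lambda=\lambda-C^\top Qy\tag{9}
$$

define a square pencil over $\mathbb R(q)$ in the unknown $(x,u,\lambda)$. Substitute $u=-Kx+v$ and $\lambda=Px+\xi$, and use the first equation to remove $zx$ from the other two. By (1), these become $zB^\top\xi=-Hv$ and $zA^\top\xi=\xi-K^\top Hv$. The pencil is therefore strictly equivalent to

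$$
\begin{bmatrix}zI-A_K&-B&0\\0&H&zB^\top\\0&0&zA_K^\top-I\end{bmatrix},
$$

acting on $(x,v,\xi)$. Its finite eigenvalues are the roots of $\chi$ and the reciprocals of the nonzero roots. These two sets are disjoint, since $A_K$ is stable.

By the deflating subspace of a set of eigenvalues we mean the sum of their generalized eigenspaces. For the roots of $\chi$, it is

$$
\mathcal S=\{v=0,\ \xi=0\}=\{(x,-Kx,Px)\}.
$$

For the roots of $\chi_0$, it is the subspace $\mathcal S_0\subseteq\mathcal S$ on which $x\in\mathcal X_0$.

The space $\mathcal X_0^\perp$ is the invariant subspace of $A_K^\top$ belonging to the moving poles, and $A_K^\top$ is invertible on it. Consider

$$
\mathcal S_1=\{(x,v,\xi):\xi=A_K^\top\eta,\ Hv=-B^\top\eta\text{ for some }\eta\in\mathcal X_0^\perp\}.
$$

In the coordinates $(x,\eta)$, the pencil restricts to the map

$$
(x,\eta)\mapsto\bigl(A_Kx-BH^{-1}B^\top\eta,\ (A_K^\top|_{\mathcal X_0^\perp})^{-1}\eta\bigr).
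$$

Its eigenvalues are the roots of $\chi$ and the numbers $1/z_j$, with their full multiplicities in the pencil. Hence $\mathcal S_1$ is the deflating subspace of these eigenvalues.

The eigenvalue sets of $\mathcal S_0$ and $\mathcal S_1$ are the root sets of $\chi_0(z)$ and $\chi_0(z)z^\delta f(z+1/z,q)$. These polynomials and the pencil (9) are defined over $\mathbb R(q)$. Hence $\mathcal S_0$ and $\mathcal S_1$ are rational in the coordinates $(x,u,\lambda)$. The projections of $\mathcal S_0,\mathcal S,\mathcal S_1$ onto $(x,u)$ are $\mathcal G_0,\mathcal G,\mathcal G_1$. This proves rationality and the inclusions. We have $\dim\mathcal G_0=\dim\mathcal X_0=n-\delta$ and

$$
\dim\mathcal G_1-n=\dim B^\top\mathcal X_0^\perp=\delta-\dim(\mathcal X_0+\operatorname{range}B)^\perp=\mu .
$$

If $\delta=0$, then $\mathcal S=\mathcal S_0$ is rational, and so is $P$. If $\mu=0$, then $A_K^\top=A^\top$ on $\mathcal X_0^\perp$. Every moving pole would then be an eigenvalue of the constant matrix $A$, so $\delta=0$. ∎

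### An auxiliary lemma

Let $\mathbb L=\mathbb C(q)(z_1,\dots,z_\delta)$. This is the splitting field of $z^\delta f(z+1/z,q)$.

**Lemma 3.** Under Assumptions 1 and 2, for each $j$ the Galois group of $\mathbb L$ over $\mathbb C(q)$ contains an element $\sigma_j$ that maps $z_j$ to $1/z_j$ and fixes the other moving poles. The elements $\sigma_j$ commute and are conjugate to one another.

*Proof.* The polynomial $f(2,q)$ is nonzero by (8). It is multi-affine and therefore has no repeated factor. By Assumption 2, it has an irreducible factor $\omega$ that divides none of $a$, $\operatorname{disc}$ and $f(-2,q)$.

The monic polynomial $f/a$ is integral at $\omega$ and has separable reduction. Hence the $\omega$-adic valuation is unramified in $\mathbb L_0=\mathbb C(q)(w_1,\dots,w_\delta)$. It extends to an integer-valued valuation $\operatorname{val}$ with $\operatorname{val}(w_j)\ge0$. Evaluating $f/a$ at $\pm2$ gives

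$$
\sum_j\operatorname{val}(w_j-2)=1,\qquad\sum_j\operatorname{val}(w_j+2)=0 .
$$

Thus one of the elements $w_j^2-4$ has valuation one, and the others have valuation zero. Since $f$ is irreducible, the Galois group is transitive on the $w_j$. Each index is therefore singled out in this way by some valuation.

It follows that no nonempty product of the elements $w_j^2-4=(z_j-1/z_j)^2$ is a square in $\mathbb L_0$. By Kummer theory, the signs of their square roots can be changed independently. This gives the commuting elements $\sigma_j$. An automorphism that maps $w_j$ to $w_i$ conjugates $\sigma_j$ to $\sigma_i$. ∎

### Proof of Theorem 1

The $2\delta$ numbers $z_j^{\pm1}$ are distinct and nonconstant, so they are simple eigenvalues of (9). Let $v_j^\pm$ be corresponding eigenvectors over $\mathbb L$. For $\epsilon\in\{+,-\}^\delta$, put

$$
\mathcal S_\epsilon=\mathcal S_0\oplus\operatorname{span}\{v_1^{\epsilon_1},\dots,v_\delta^{\epsilon_\delta}\}.
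$$

The choice of all plus signs gives $\mathcal S$, and the sum of all $\mathcal S_\epsilon$ is $\mathcal S_1$. In particular, $P$ and $K$ have entries in $\mathbb L$.

The Galois group acts entrywise. It preserves $\mathcal S_0$ and permutes the eigenlines as it permutes the eigenvalues. It also respects reciprocal pairs. By Lemma 3, the orbit of $\mathcal S$ consists of exactly the $2^\delta$ subspaces $\mathcal S_\epsilon$, and each of them is reached by a product of the $\sigma_j$.

An automorphism that fixes $P$ fixes $K$. One that fixes $K$ fixes $\chi$, and hence $\mathcal S$. One that fixes $\mathcal S$ fixes $P$. Thus $P$, $K$ and $\mathcal S$ have the same stabilizer, which has index $2^\delta$. This proves the statement about degrees.

To prove (4), extend $\Lambda$ by zero columns so that it acts on $(x,u,\lambda)$. If the vectors $\Lambda v_j^+$ are independent modulo $\Lambda\mathcal S_0$, then $\dim\Lambda\mathcal S=\dim\Lambda\mathcal S_0+\delta$, and (4) holds.

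Otherwise, some $\Lambda v_j^+$ lies in the span of $\Lambda\mathcal S_0$ and the vectors $\Lambda v_i^+$, $i\ne j$. This span then equals $\Lambda\mathcal S$, and it is preserved by $\sigma_j$. Hence $\sigma_j(\Lambda\mathcal S)=\Lambda\mathcal S$.

Let $\sigma$ be any element of the Galois group. There is a product $\sigma'$ of the elements $\sigma_i$ with $\sigma\mathcal S=\sigma'\mathcal S$. Since $\Lambda$ is rational and $\sigma'$ commutes with $\sigma_j$,

$$
\sigma_j\sigma(\Lambda\mathcal S)=\sigma_j\sigma'(\Lambda\mathcal S)=\sigma'\sigma_j(\Lambda\mathcal S)=\sigma(\Lambda\mathcal S).
$$

Thus every conjugate $\sigma^{-1}\sigma_j\sigma$ preserves $\Lambda\mathcal S$. By Lemma 3, every $\sigma_i$ does so. Therefore $\Lambda\mathcal S_\epsilon=\Lambda\mathcal S$ for all $\epsilon$. Summing these subspaces gives $\Lambda\mathcal S_1=\Lambda\mathcal S$, and (4) holds again. ∎

### Proof of Theorem 2

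Equation (4) also holds for $T\mathcal G_0,T\mathcal G,T\mathcal G_1$, so we omit $T$ from the notation. Fix generic weights for which (4) holds for all of the finitely many matrices $\Lambda$ that select a subset of the coordinates.

Let $v\in\mathcal G\setminus\mathcal G_0$, and let $\Lambda$ delete the coordinates in the support of $v$. Since $\Lambda v=0$, we have $\dim\Lambda\mathcal G\le\dim\Lambda\mathcal G_0+\delta-1$. By (4),

$$
n-1\ge\dim\Lambda\mathcal G=\dim\Lambda\mathcal G_1\ge n+\mu-\operatorname{nnz}(v).
$$

Hence $\operatorname{nnz}(v)\ge\mu+1$. A basis of $\mathcal G$ has at least $\delta$ vectors outside $\mathcal G_0$, and its other vectors are nonzero. It therefore has at least $n+\mu\delta$ nonzeros.

Next, let a row vector vanish on $\mathcal G$ but not on $\mathcal G_1$, and let $\Lambda$ keep the coordinates in its support. Then $\Lambda\mathcal G\ne\Lambda\mathcal G_1$, so (4) gives $\dim\Lambda\mathcal G\ge\delta$. Since $\Lambda\mathcal G$ is a proper subspace, the support has at least $\delta+1$ elements. Among $m$ independent rows vanishing on $\mathcal G$, at most $m-\mu$ vanish on $\mathcal G_1$. This gives the bound $m+\mu\delta$.

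For part 2, Lemma 2 provides a rational $T$ that maps $\mathcal G_0$ and $\mathcal G_1$ onto the spans of the first $n-\delta$ and the first $n+\mu$ unit vectors. Then $T\mathcal G=\mathbb R^{n-\delta}\times\mathcal K\times\{0\}$, where $\mathcal K\subseteq\mathbb R^{\delta+\mu}$ has dimension $\delta$. By (4), the projection of $\mathcal K$ onto any $\delta$ coordinates is bijective. Hence $\mathcal K$ has a basis matrix $\begin{bmatrix}I\\\Sigma\end{bmatrix}$ with no vanishing maximal minor, which means that $\Sigma$ has no vanishing minor. The two implementations are read from (5). ∎

### Proof of Theorem 3

Put $s=1/r$. The proof has four steps, and in total it discards finitely many values of $s$. By aperiodicity, some minor ratio is not a monomial.

*Step 1: irreducibility.* The polynomials $g_J(z)$ and $\hat g_J(sz)$ differ by a common factor. Put $c_J(w)=\hat g_J(sz)\hat g_J(s/z)$ for $J\in\mathcal B$. Suppose all $c_J$ vanish at $w=z+1/z$. Since the $\hat g_J$ have no common root, each of $sz$ and $s/z$ must be a root of some $\hat g_J$. Thus $s^2$ is a product of two such roots. Discard these values of $s$. Then, up to a constant,

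$$
f=\sum_{J\in\mathcal B}c_J(w)q^J .
$$

The degree of $c_J$ is the number of nonzero roots of $\hat g_J$, which gives the formula for $\delta$.

Consider a polynomial in $q$, over any field, whose monomials are exactly $q^J$, $J\in\mathcal B$. It involves every weight, since a missing weight would correspond to a zero row of $\tilde G$, contradicting connectivity. It is also irreducible. Indeed, two nonconstant factors would be homogeneous in complementary sets of variables $\Omega,\Omega'$. Then $|J\cap\Omega|$ would be constant on $\mathcal B$. Since $\operatorname{rank}\tilde G_\Omega=\max_{J\in\mathcal B}|J\cap\Omega|$, and similarly for $\Omega'$, the two ranks would add up to $m$.

Thus $f$ is irreducible in $\mathbb C(w)[q]$. Its coefficients $c_J$ have no common root, so Gauss's lemma makes it irreducible in $\mathbb C[w,q]$ and in $\mathbb C(q)[w]$.

Discard also the poles of $\tilde G$ and the zeros of $\det\tilde G_J$ and $\hat g_J$, $J\in\mathcal B$. Then

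$$
\omega(q):=f(2,q)=\sum_{J\in\mathcal B}\hat g_J(s)^2q^J
$$

is irreducible and involves every weight. It is a constant multiple of $\det(L^\top QL)$ with $L=\tilde G(s)$. It remains to show that $\omega$ divides none of $a$, $f(-2,q)$ and $\operatorname{disc}$.

*Step 2: the polynomials $a$ and $f(-2,q)$.* Both are nonzero and homogeneous of degree $m$, so divisibility by $\omega$ means proportionality to $\omega$. Each coefficient of $a$ is zero or a monomial in $s$. Proportionality for infinitely many $s$ would therefore make every minor ratio a monomial. If $f(-2,q)$ were proportional to $\omega$ for infinitely many $s$, every minor ratio would satisfy $\rho(-z)=\pm\rho(z)$. The plant would then be periodic with $\nu=2$. Discard the finitely many exceptions.

Let $\mathbb K$ be the fraction field of $\mathbb C[q]/(\omega)$, and let $\bar f\in\mathbb K[w]$ be the image of $f$. If $\omega$ divides $\operatorname{disc}$, then $\bar f$ has a repeated monic irreducible factor $\phi$. The remaining steps exclude this.

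*Step 3: a repeated factor with constant coefficients.* Suppose $\phi=w-w_*$ with $w_*\in\mathbb C$. Then $f(w_*,q)$ and $\partial_wf(w_*,q)$ are constant multiples of $\omega$, and the first is nonzero. Step 2 gives $w_*\ne-2$. For each minor ratio $\rho$, the function $\rho(sz)\rho(s/z)$ of $w$ therefore has the value $\rho(s)^2$ and derivative zero at $w_*$. Put

$$
\gamma_\rho(z)=z\rho'(z)/\rho(z).
$$

This function is nonconstant when $\rho$ is not a monomial.

Suppose $w_*=2$, and put $z=e^t$. Then $w-2=t^2+O(t^4)$ and

$$
\rho(sz)\rho(s/z)=\rho(s)^2\bigl(1+s\gamma_\rho'(s)t^2+O(t^4)\bigr).
$$

Hence $\gamma_\rho'(s)=0$ for all $\rho$, which holds for only finitely many $s$.

Otherwise write $w_*=z_*+1/z_*$, $\alpha_1=sz_*$ and $\alpha_2=s/z_*$. Neither $\alpha_i$ is a root of any $\hat g_J$, and for every $\rho$,

$$
\alpha_1\ne s,\quad\alpha_1\alpha_2=s^2,\quad\rho(\alpha_1)\rho(\alpha_2)=\rho(s)^2,\quad\gamma_\rho(\alpha_1)=\gamma_\rho(\alpha_2).\tag{10}
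$$

These conditions define a constructible set of triples $(s,\alpha_1,\alpha_2)$. If its projection onto $s$ is infinite, it contains a curve on which $s$ is nonconstant. Then (10) holds identically for algebraic functions $\alpha_1(s),\alpha_2(s)$. Logarithmic differentiation of the two product identities, together with the last identity, gives

$$
\gamma_\rho(\alpha_1)=\gamma_\rho(\alpha_2)=\gamma_\rho(s)\qquad\text{for every }\rho .
$$

Fix a ratio $\rho$ that is not a monomial. Then $s,\alpha_1,\alpha_2$ are roots of the same irreducible polynomial over $\mathbb C(\gamma_\rho(s))$. On the compact Riemann surface of its splitting field, automorphisms carry the divisor of $s$ to the divisors of $\alpha_1$ and $\alpha_2$. Viewed as finitely supported integer vectors, the three divisors have the same Euclidean norm. Since

$$
\operatorname{div}\alpha_1+\operatorname{div}\alpha_2=2\operatorname{div}s,
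$$

strict convexity of the norm makes them equal. Thus $\alpha_1=\zeta s$ for a constant $\zeta\ne1$.

Now $\gamma_\rho(\zeta z)=\gamma_\rho(z)$ for every minor ratio, so $\rho(\zeta z)/\rho(z)$ is constant. Multiplication by $\zeta$ therefore preserves the nonzero finite zeros and poles of every $\rho$, with multiplicities. Some ratio has such a zero or pole, so $\zeta$ is a root of unity of order $\nu\ge2$. Every ratio is then a power of $z$ times a rational function of $z^\nu$, contradicting aperiodicity. Hence this case also occurs for only finitely many $s$.

*Step 4: a repeated factor with a nonconstant coefficient.* We exclude this case by a parity argument. Write $\partial_i=\partial/\partial q_i$ and $\omega_i=\partial_i\omega$. Let $q_{-i}$ denote all weights except $q_i$. Since $\omega$ has degree one in $q_i$, we have $\mathbb K=\mathbb C(q_{-i})$ for each $i$, and $\omega_i\ne0$ in $\mathbb K$.

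Each product $\omega_i\omega_j$ is a square in $\mathbb K$. This is a known property of symmetric determinants; see [13]. Indeed, over $\mathbb K$ the adjugate $X$ of the singular matrix $L^\top QL$ is symmetric and has rank at most one. Up to a common constant, $\omega_i=L_iXL_i^\top$, and hence $\omega_i\omega_j=(L_iXL_j^\top)^2$.

The derivation $\partial_{ij}=\omega_j^{-1}\partial_j-\omega_i^{-1}\partial_i$ annihilates $\omega$, so it acts on $\mathbb K$. On $\mathbb C(q_{-i})$ it equals $\omega_j^{-1}\partial_j$. Call $i$ and $j$ *linked* if $\partial_{ij}\phi\ne0$. Equivalently, $\phi$ involves $q_j$ when it is written over $\mathbb C(q_{-i})$. Since $\partial_{ij}=-\partial_{ji}$ and $\partial_{ij}+\partial_{jk}=\partial_{ik}$, being unlinked is an equivalence relation. It has at least two classes because $\phi\notin\mathbb C[w]$. Hence the graph of linked pairs on $\{1,\dots,p\}$ is connected.

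Define

$$
\Delta_i=\omega\,\partial_if-f\,\omega_i .
$$

By multi-affinity, $\Delta_i$ belongs to $\mathbb C[w,q_{-i}]$ and has degree at most two in each weight. It is homogeneous of the odd degree $2m-1$ in $q$. Its image in $\mathbb K[w]$ is $-\omega_i\bar f$, which is nonzero and divisible by $\phi^2$. By Gauss's lemma,

$$
\Delta_i=\Phi_i^2\Psi_i\quad\text{in }\mathbb C[w,q_{-i}],
$$

where $\Phi_i$ is the primitive multiple of $\phi$. Let $O_i$ be the product of the irreducible factors that have odd multiplicity in $\Delta_i$. It divides $\Psi_i$.

Suppose $i$ and $j$ are linked. Then $\Phi_i$ involves $q_j$, so the degree bound shows that $\Psi_i$ does not. By symmetry, neither $O_i$ nor $O_j$ involves $q_i$ or $q_j$. The image of $\Delta_i\Delta_j$ is $\omega_i\omega_j\bar f^{\,2}$, which is a nonzero square. Hence $O_iO_j$ is a square in $\mathbb K(w)=\mathbb C(w,q_{-i})$. Both factors are squarefree polynomials in these variables, so they are proportional.

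By connectivity, all $O_i$ are proportional. Since $O_i$ does not involve $q_i$, they involve no weight at all. Thus $\Delta_i$ is a polynomial in $w$ times a square, and its degree in $q$ is even. This contradicts the degree $2m-1$ and completes the proof. ∎

### Proof of Corollary 1

Assumption 1 holds because the plant is controllable and $[C\ D]=I$. Up to sign, the polynomials $\det(zI-\tilde A)\det\tilde G_J$ are the maximal minors of $[zI-\tilde A\ \ -\tilde B]$. By controllability they have no common root, so they can serve as the $\hat g_J$. They have degree at most $n$. One of them is $\det(zI-\tilde A)$, which has $n$ nonzero roots.

The multiplicity of a root of $\hat g_J$ is the largest order of $\hat g_J/\hat g_{J'}$ at that point. Periodicity would therefore make the spectrum of $\tilde A$ invariant under a nontrivial rotation, and the trace would be zero. Hence the plant is aperiodic.

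Suppose a partition $\Omega,\Omega'$ violates connectivity. The input rows of $\tilde G$ form an identity matrix, so the row space of each part is spanned by its own input rows. Thus the inputs in one part do not affect the states in the other. By controllability, the subspaces reachable from the two groups of inputs are exactly the two coordinate subspaces of states. Both are invariant under $\tilde A$. Hence no edge of the graph joins $\Omega$ to $\Omega'$, a contradiction.

Theorem 3 gives $\delta=n$. Then $\mathcal X_0=\{0\}$ and $\mu=\operatorname{rank}B=m$. Theorem 2 gives the last statement. ∎

### Proof of Theorem 4

Condition 1 implies condition 2 by (1). Condition 3 implies condition 1 by Lemma 2.

Assume condition 2. Then $\chi/\chi_0\in\mathbb R(q)[z]$. Let $\psi\in\mathbb R[q][z]$ be its primitive multiple, and put $\psi^\#(z)=z^\delta\psi(1/z)$. By Lemma 1 and Gauss's lemma, $\psi\psi^\#$ divides $z^\delta f(z+1/z,q)$ in $\mathbb R[z,q]$. If $\delta\ge1$, then $\psi$ involves some weight, and $\psi\psi^\#$ has degree at least two in that weight. This is impossible because $f$ is multi-affine. Hence condition 3 holds.

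By (2), condition 3 says that every quotient $g_J/g_{J'}$, $J,J'\in\mathcal B$, has constant modulus on the unit circle. Under condition 4, every such quotient is a constant times an all-pass function. Thus condition 4 implies condition 3.

Now assume condition 3. We adapt the chordless-cycle argument used to prove uniqueness of matroid representations [14, Sec. 6.4]. After reordering the outputs,

$$
\operatorname{range}G=\operatorname{range}\begin{bmatrix}I\\X(z)\end{bmatrix}.
$$

Every minor of $X$ has constant modulus on the unit circle. In particular, each entry is a real constant times an all-pass function. Form the bipartite graph of the nonzero entries of $X$, and choose a spanning forest. Multiplying rows and columns by all-pass functions, we can make the entries on this forest constant. The moduli of the minors do not change.

Suppose a nonconstant entry remains. Choose one, $X_{ij}$, whose endpoints have the least distance in the subgraph of constant entries. A shortest path in that subgraph forms a cycle with the edge $ij$. This cycle has no chord: a constant chord would shorten the path, and a nonconstant chord would contradict the choice of $X_{ij}$. The minor on the vertices of the cycle is therefore $\kappa_1X_{ij}+\kappa_2$, with nonzero constants $\kappa_1,\kappa_2$.

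Both this minor and $X_{ij}$ have constant modulus. For $|z|=1$, the value $X_{ij}(z)$ thus lies on two circles with different centers. It takes at most two values, so $X_{ij}$ is constant, a contradiction.

Hence the original matrix is $X=\Theta_1X_0\Theta_2$, with $X_0$ constant and $\Theta_1,\Theta_2$ diagonal and all-pass. Condition 4 follows from

$$
\begin{bmatrix}I\\X\end{bmatrix}=\begin{bmatrix}\Theta_2^{-1}&0\\0&\Theta_1\end{bmatrix}\begin{bmatrix}I\\X_0\end{bmatrix}\Theta_2 .
$$

Finally, condition 3 says that $\rho(z/r)\rho(1/(rz))$ is constant for each minor ratio $\rho$. If $\rho$ has a finite zero or pole $\alpha\ne0$, then $1/(\beta\alpha)$ must be a pole or zero of $\rho$. This is possible for only finitely many $\beta$. If condition 3 holds for infinitely many $\beta$, all minor ratios are therefore monomials, and the construction above needs only powers of $z$. Conversely, integer heights make all minor ratios monomials, and then condition 3 holds for every $\beta$. ∎

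### Proof of Theorem 5

The matrix $A=rI$ is stable. The storage rows of $\tilde G$ are $(R-zS)/(z-1)$. The incidence matrix $\tilde B$ has full column rank and range $\mathbf 1^\perp$. By (7), $G$ has full column rank on the unit circle. Hence Assumption 1 holds.

*The polynomial $f$.* Put

$$
\Gamma=\operatorname{diag}(\beta^{h(v)}),\qquad M=(\tilde B^\top\Gamma\tilde B)^{-1},\qquad\hat W=\operatorname{diag}(\beta^{h(t_i)})W,
$$

and let $\tau=(z/r-1)(1/(rz)-1)=1+1/\beta-w/r$. By (7), the determinant of $G(1/z)^\top QG(z)$ is a constant multiple of $\tau^{-m}\det(M^{-1}+\tau\hat W)$. Hence, up to a constant,

$$
f=\det(I+\tau\hat W_0M_0),\tag{11}
$$

where the subscript $0$ selects the principal submatrix of the penalized links. Since $M_0\succ0$, we obtain $\delta=\ell$.

No off-diagonal entry of $M$ is zero. To see this, let $\xi_i$ be the indicator vector of the receiver side of the tree after edge $i$ is deleted. Then $\tilde B^\top\xi_i$ is the $i$th unit vector. Since $b=\Gamma^{-1}\mathbf 1$,

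$$
M_{ij}=\xi_i^\top\tilde BM\tilde B^\top\xi_j,\qquad\tilde BM\tilde B^\top=\Gamma^{-1}-\frac{bb^\top}{\mathbf 1^\top b}.
$$

The last matrix annihilates $\mathbf 1$, so replacing a side by its complement changes only the sign. For $i\ne j$, we can choose disjoint sides, with indicators $\xi$ and $\xi'$. Then $|M_{ij}|=(b^\top\xi)(b^\top\xi')/(\mathbf 1^\top b)>0$.

*Assumption 2.* A nontrivial factorization of (11) in the penalties would split them into two groups. For $i$ and $j$ in different groups, comparing the coefficients of $\hat W_{ii}\hat W_{jj}$ would give $M_{ii}M_{jj}-M_{ij}^2=M_{ii}M_{jj}$, which is false. The constant term of $f$ is one, so Gauss's lemma shows that $f$ is irreducible in $\mathbb C(q)[w]$. The same comparison shows that $f(2,q)$ is irreducible, since $\tau=(1/r-1)^2\ne0$ at $w=2$.

Scaling all penalties by a common factor divides the roots in $\tau$ by that factor. Hence $a$ and $\operatorname{disc}$ are nonzero homogeneous polynomials, and the inhomogeneous polynomial $f(2,q)$ divides neither. It does not divide $f(-2,q)$, which has the same degree and constant term but different linear terms. Thus Assumption 2 holds.

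*The value of $\mu$.* The definition of $h$ gives $\beta R^\top b=S^\top b$. Direct substitution then shows that $(x,u,\lambda)=(b,0,b/(1-\beta))$ solves (9) with $z=r$. This eigenvalue is constant and lies inside the unit disk, so $(b,0)\in\mathcal G_0$. Since $\mathbf 1^\top b\ne0$, we have $\mathcal X_0+\operatorname{range}B=\mathbb R^N$. Equation (3) gives $\mu=\delta=\ell$.

*Part 1.* Each column of $R$ has one nonzero entry. Hence the map $(\tilde s,\tilde d,\tilde u)\mapsto(\tilde s+R\tilde d,\tilde u)$ does not increase the number of nonzeros. It sends the $N+m$ columns of an RI implementation to a spanning set of $\mathcal G$. Some $N$ of these images form a basis, which has at least $N+\ell^2$ nonzeros by Theorem 2. The other $m$ original columns are nonzero, and the RI bound follows.

Deleting the columns of $\tilde d$ from an LI implementation gives an LI implementation of $K$. Theorem 2 gives the bound $m+\ell^2$.

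*Part 2.* For $\ell=m$, the subspace $\mathcal G_0$ is spanned by $(b,0)$, and $\mathcal G_1$ is the whole space. Choose a rational matrix $\Lambda_1$ with $N-1$ rows and null space spanned by $\zeta$. For an input index $i$, put $\Lambda(x,u)=(\Lambda_1x,u_i)$. Both terms in (4) equal $N$, so $\Lambda$ is injective on $\mathcal G$. Applying it to $(\zeta,-K\zeta)$ gives $(K\zeta)_i\ne0$.

*Part 3.* By (11), $f$ has the same splitting field as the characteristic polynomial of $\hat W_0M_0$. We show by induction that its Galois group is the symmetric group $\mathfrak S_\ell$. The case $\ell=1$ is trivial. Setting one penalty to zero gives the characteristic polynomial for the other $\ell-1$ links, together with a simple root at zero. This specialization is separable, so its Galois group $\mathfrak S_{\ell-1}$ embeds in the original group as a permutation group fixing one root. The original group is also transitive, and it therefore equals $\mathfrak S_\ell$.

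Let $\chi_1=\chi/\chi_0$. The Galois closure of the field generated by $K$ contains the coefficients of $\chi_1$ and of $\sigma_j\chi_1$. It therefore contains the root of $\chi_1/\gcd(\chi_1,\sigma_j\chi_1)=z-z_j$ for each $j$. Hence this closure is $\mathbb L$, and its Galois group has the quotient $\mathfrak S_\ell$. For $\ell\ge5$ the group is not solvable, so $K$ is not expressible by radicals. ∎

## References

[1] M. Heyden, R. Pates, and A. Rantzer, "A structured optimal controller with feed-forward for transportation," arXiv:2106.04282, 2021.

[2] J. Adlercreutz and R. Pates, "Cholesky factorisation, and intrinsically sparse linear quadratic regulation," arXiv:2602.03460, 2026.

[3] A. Hansson and J. Löfberg, "Sparse feedback implementation for sender–receiver transportation linear-quadratic control," arXiv:2606.23250, 2026.

[4] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551, 2022.

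[5] S. Massei and L. Saluzzi, "On the data-sparsity of the solution of Riccati equations with applications to feedback control," arXiv:2408.16569, 2024.

[6] A. McCurdy, I. Collins, and E. Jensen, "Conditions for complete decentralization of the linear quadratic regulator," arXiv:2604.03490, 2026.

[7] P. Van Dooren, "A generalized eigenvalue approach for solving Riccati equations," *SIAM J. Sci. Stat. Comput.*, vol. 2, 1981.

[8] H. Anai, S. Hara, M. Kanno, and K. Yokoyama, "Parametric polynomial spectral factorization using the sum of roots and its application to a control design problem," Tech. Rep. METR 2008-04, University of Tokyo, 2008.

[9] R. S. Bucy, D. Rappaport, and L. M. Silverman, "Correlated noise filtering and invariant directions for the Riccati equation," *IEEE Trans. Autom. Control*, vol. 15, 1970.

[10] A. Hansson and P. Hagander, "How to decompose semi-definite discrete-time algebraic Riccati equations," *Eur. J. Control*, vol. 5, 1999.

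[11] J. Harris, "The genus of space curves," *Math. Ann.*, vol. 249, 1980.

[12] A. Saberi, P. Sannuti, and B. M. Chen, *$H_2$ Optimal Control*. Prentice Hall, 1995.

[13] M. Kummer, D. Plaumann, and C. Vinzant, "Hyperbolic polynomials, interlacers, and sums of squares," *Math. Program.*, vol. 153, 2015.

[14] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.
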